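\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\title{On equivalent Feed Forward Neural Networks and Cramer's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Valluri and Campbell proved that the coefficients of all piece-wise linear neural networks with the same architecture and the same function as a given one form a semialgebraic set. We give a short proof which uses Cramer's rule in place of the Tarski-Seidenberg theorem. The idea is that two networks agree everywhere as soon as they agree at finitely many test points, each of which solves a square linear system. The proof also names the defining polynomials. For $d$ inputs and $L$ layers they are determinants of degree at most $(d+1)L$.
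\end{abstract}

\section{Introduction}

A neural network is trained and stored as a list of coefficients, but it is used as a function. Many lists give the same function, so anyone who wants to interpret a trained network needs to know how much freedom its coefficients have.

For piece-wise linear activations this has become a question of geometry. Valluri and Campbell \cite[Theorem 4.13]{VC} showed that the networks equivalent to a given one form a semialgebraic set, and asked for polynomials which define it. They write the network as a difference of convex functions, prove that minimal representations of these are unique, detect redundant terms with the Tarski-Seidenberg theorem, and match the remaining terms in all possible ways. More recently, Gegenfurtner, Grillo and Mont\'ufar \cite{GGM} described the set explicitly for one hidden layer and for generic three-layer bottleneck networks.

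The shortest argument we know, which we regard as folklore, writes ``the outputs agree for all $x$'' as a first-order formula and quotes Tarski-Seidenberg. It takes only a few lines because the whole difficulty, the removal of ``for all $x$'', is left to that theorem. The usual proofs of the theorem need a parametric analysis of the real roots of polynomials of arbitrary degree, through Sturm sequences or an induction on derivatives and remainders \cite{BCR}. Even the linear case of quantifier elimination \cite{W,LW}, which would be enough here, runs through one round for each input variable and builds a new family of polynomials in each round.

In this paper we replace ``for all $x$'' in a single step by ``for finitely many $x$''. No fixed finite set of inputs can distinguish all networks \cite[Proposition 11]{probes}, so our test points move with the coefficients. Cramer's rule says how they move, and the theorem follows. The complete proof takes about a page and relies on nothing beyond elementary linear algebra. It needs no convex decomposition, no minimal representations, no elimination procedure and no genericity assumption.

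Section 2 recalls semialgebraic sets and Cramer's rule. In section 3 we attach a finite set of affine functions to a pair of networks. In section 4 we construct the test points and prove the main theorem.

\section*{Acknowledgements}

The main theorem, apart from the explicit polynomials, is due to Valluri and Campbell \cite{VC}. Our proof adapts several known ideas. Activation patterns are standard, see for instance \cite{HR}. Testing a linear condition at finitely many points goes back to Ferrante and Rackoff \cite{FR} and Weispfenning \cite{W}, and the shifts by $\pm1$ in section 4 come from that method. Maximizing the number of vanishing constraints is the usual way to find a vertex in linear programming. Hertrich, Basu, Di Summa and Skutella \cite{HBDS} use the related fact that a function which is linear on the cones of a certain arrangement is determined by its values on the rays. Finally, recording an arrangement by the signs of determinants is a basic idea of oriented matroid theory \cite{OM}. No result from these sources is assumed below.

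\section{Semialgebraic Sets and Determinants}

\begin{definition}
A subset of $\R^N$ is \emph{semialgebraic} if it is a finite union of sets, each defined by finitely many conditions $P<0$, $P=0$ or $P>0$ on real polynomials $P$.
\end{definition}

The \emph{sign vector} of a finite list of real functions at a point records which of them are negative, zero and positive there. A \emph{cell} of the list is the set of all points with a given sign vector. There are finitely many cells, so any union of cells of a finite list of polynomials is semialgebraic.

For affine functions $h_i(x)=a_{i0}+a_{i1}x_1+\dots+a_{id}x_d$ on $\R^d$, where $0\le i\le d$, we write
\[
[h_0,\dots,h_d]:=\det(a_{il})_{0\le i,l\le d}.
\]

\begin{lemma}[Cramer's rule]\label{cramer}
The affine functions $h_1,\dots,h_d$ have exactly one common zero $v$ if and only if $[1,h_1,\dots,h_d]\neq0$. In that case every affine function $h$ satisfies
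\[
h(v)=\frac{[h,h_1,\dots,h_d]}{[1,h_1,\dots,h_d]}.
\]
\end{lemma}

\begin{proof}
The denominator is the determinant of the linear parts of $h_1,\dots,h_d$, which gives the first claim. In the numerator, add $v_l$ times column $l$ to column $0$ for $l=1,\dots,d$. That column becomes $(h(v),0,\dots,0)$, and we expand along it.
\end{proof}

\section{Neural Networks}

We use the networks of \cite{VC}. Fix an architecture, i.e., positive integers $n_0=d,n_1,\dots,n_L=p$.

\begin{definition}
A \emph{neural network} $\cN$ consists of weight matrices $W^{(k)}\in\R^{n_k\times n_{k-1}}$, biases $b^{(k)}\in\R^{n_k}$ and thresholds $t^{(k)}\in\R^{n_k}$ for $1\le k\le L$. Listing their entries, we regard $\cN$ as a point of $\R^N$. Its \emph{associated function} is the continuous map $\nu_{\cN}:\R^d\to\R^p$, $x\mapsto y^{(L)}$, where
\begin{equation}\label{net}
y^{(0)}=x,\qquad u^{(k)}=W^{(k)}y^{(k-1)}+b^{(k)},\qquad y^{(k)}_i=\max\{u^{(k)}_i,t^{(k)}_i\}.
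\end{equation}
Two networks are \emph{equivalent} if they have the same associated function.
\end{definition}

A \emph{pattern} $\alpha$ is a choice of one of the two arguments of each maximum in (\ref{net}). Run the recursion with every maximum replaced by the chosen argument, whether or not it is the larger one, and call the results $u^{(k)}_\alpha$ and $y^{(k)}_\alpha$. By induction on $k$, these are affine in $x$, and their coefficients are polynomials in $\cN$ of degree at most $k$. We put $\nu_{\cN,\alpha}:=y^{(L)}_\alpha$.

From now on $\cN_0$ is a fixed network and $\cN$ is a variable one.

\begin{definition}\label{defH}
Let $H$ be the finite set of polynomials in $(\cN,x)$ consisting of
\begin{itemize}
\item[(a)] $1,x_1,\dots,x_d$;
\item[(b)] the differences $u^{(k)}_{\alpha,i}-t^{(k)}_i$ for all $\alpha,k,i$, formed both for $\cN$ and for $\cN_0$;
\item[(c)] the coordinates of $\nu_{\cN,\alpha}-\nu_{\cN_0,\beta}$ for all patterns $\alpha,\beta$.
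\end{itemize}
Giving $\cN$ a value turns $H$ into a list $H_{\cN}$ of affine functions on $\R^d$, indexed by $H$.
\end{definition}

\begin{lemma}\label{signs}
Let $g_{\cN}:=\nu_{\cN}-\nu_{\cN_0}$.
\begin{itemize}
\item[(1)] On each cell of $H_{\cN}$ the map $g_{\cN}$ agrees with an affine map.
\item[(2)] Whether $g_{\cN}(x)=0$ depends only on the sign vector of $H$ at $(\cN,x)$.
\end{itemize}
\end{lemma}

\begin{proof}
From the sign vector alone we build a pattern $\alpha$, one layer at a time. The polynomial $u^{(k)}_{\alpha,i}-t^{(k)}_i$ involves only the choices made before layer $k$. At node $i$ of layer $k$, choose the first argument if this polynomial has positive sign, and the second otherwise. At every $(\cN,x)$ with the given sign vector, induction on $k$ shows that each chosen argument attains its maximum, so $\nu_{\cN}(x)=\nu_{\cN,\alpha}(x)$. In the same way we get a pattern $\beta$ for $\cN_0$. At all these points, therefore,
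\[
g_{\cN}(x)=\nu_{\cN,\alpha}(x)-\nu_{\cN_0,\beta}(x).
\]
The right side is affine in $x$, which gives (1). Its coordinates belong to $H$, which gives (2).
\end{proof}

\section{Testing Equivalence of Neural Networks}

On a line, a continuous piece-wise linear function is zero as soon as it vanishes at its corners and at one more point beyond each end. The lemma of this section carries that observation to $\R^d$.

\begin{definition}[Test point]
For a finite list $F$ of functions, let $F^{\pm}$ be the list of all $h-1$, $h$ and $h+1$ with $h\in F$. If $F$ consists of affine functions on $\R^d$, a \emph{test point} of $F$ is a point which is the only common zero of some $d$ members of $F^{\pm}$. Members of $F$ may be repeated or constant.
\end{definition}

\begin{lemma}\label{test}
Let $F$ be a finite list of affine functions on $\R^d$ which includes $x_1,\dots,x_d$. Let $g:\R^d\to\R^p$ be continuous and agree with an affine map on each cell of $F$. If $g$ vanishes at every test point of $F$, then $g\equiv0$.
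\end{lemma}

\begin{proof}
Suppose not. Among the points $x$ with $g(x)\neq0$, choose one at which as many members of $F^{\pm}$ as possible vanish. Since $x$ is not a test point, the linear parts of these members have rank less than $d$, so they all vanish on some line $\Lambda$ through $x$. By the choice of $x$, the map $g$ is zero at every point of $\Lambda$ where a further member of $F^{\pm}$ vanishes.

Consider the members of $F$ which are not constant on $\Lambda$. There is at least one, namely a coordinate. Their zeros cut $\Lambda$ into finitely many segments and two half-lines. The interior of each piece lies in one cell, so by continuity $g$ is affine on the closed piece. Each closed piece also contains two zeros of $g$. For a segment these are its endpoints. For a half-line starting at the zero of $h$, they are that zero and the point where $h=1$ or $h=-1$. Hence $g$ vanishes on all of $\Lambda$, contradicting $g(x)\neq0$.
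\end{proof}

\begin{example}
Take $\nu_{\cN}(x)=\max\{wx+b,t\}$ and let all coefficients of $\cN_0$ be zero. Then $H=\{1,\,x,\,wx+b-t,\,0,\,wx+b,\,t\}$. If $w\neq0$, then $(t-b)/w$ and $(t-b+1)/w$ are test points of $H_{\cN}$. The outputs there are $t$ and $t+1$, which cannot both be zero. If $w=0$, the test points are $-1,0,1$, and each gives the output $\max\{b,t\}$. So the networks equivalent to $\cN_0$ form the set
\[
\{w=0,\ b=0,\ t\le0\}\cup\{w=0,\ t=0,\ b\le0\}.
\]
\end{example}

\begin{theorem}\label{main}
For every architecture and every network $\cN_0$, the set $\mathcal{S}_{\cN_0}\subset\R^N$ of networks equivalent to $\cN_0$ is semialgebraic. More precisely, it is a union of cells of the determinants
\begin{equation}\label{dets}
[h_0,\dots,h_d],\qquad h_0,\dots,h_d\in H^{\pm},
\end{equation}
which are polynomials in $\cN$ of degree at most $(d+1)L$.
\end{theorem}

\begin{proof}
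The entries of each determinant are polynomials in $\cN$ of degree at most $L$, which gives the degree bound. By Lemma \ref{signs}(1) and Lemma \ref{test}, a network $\cN$ lies in $\mathcal{S}_{\cN_0}$ if and only if $g_{\cN}$ vanishes at every test point of $H_{\cN}$.

Suppose that the determinants (\ref{dets}) have the same signs at $\cN$ and at $\cN'$. By Lemma \ref{cramer}, and since $1\in H$, a tuple $h_1,\dots,h_d\in H^{\pm}$ defines a test point $v$ for $\cN$ exactly when it defines a test point $v'$ for $\cN'$. By the same lemma, each $h\in H$ then has the same sign at $(\cN,v)$ as at $(\cN',v')$. Lemma \ref{signs}(2) now shows that $g_{\cN}(v)=0$ if and only if $g_{\cN'}(v')=0$. Therefore $\cN\in\mathcal{S}_{\cN_0}$ if and only if $\cN'\in\mathcal{S}_{\cN_0}$. So $\mathcal{S}_{\cN_0}$ is a union of cells of (\ref{dets}), and hence semialgebraic.
\end{proof}

\begin{remark}
The coefficients of $\cN_0$ may be treated as variables too. The proofs of Lemma \ref{signs} and Theorem \ref{main} are unchanged, with pairs $(\cN,\cN_0)$ in place of $\cN$. Thus the equivalence relation itself is a semialgebraic subset of $\R^{2N}$. One list of integer polynomials of degree at most $(d+1)L$, depending only on the architecture, describes all the equivalence classes at once.
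\end{remark}

\section{Conclusion and Further Study}

We showed that the equivalence of two networks can be checked at finitely many test points, and that the outcome of each check is decided by the signs of determinants. This proves the theorem of \cite{VC} by linear algebra, and (\ref{dets}) is a list of defining polynomials of the kind asked for there.

The degrees of these polynomials are small, but the list is very long, since $H$ runs over all patterns. A natural next question is which of the determinants are needed for a particular $\cN_0$. One may also ask whether the dimension of $\mathcal{S}_{\cN_0}$ can be read off from a small number of them.

\end{document}
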